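# FAILURE OF PENALIZATION IN CONTACT SHAPE OPTIMIZATION UNDER A CRITICAL BOUND ON THE SLOPE

Claude

*Autonomous unpublished manuscript*

**Summary.** The equilibrium energy of a plane elastic body on a rigid frictionless foundation is minimized over contact boundaries whose slope is bounded in $L^q$. For bounded tractions, cubic penalization of the state inequality gives the correct optimal value and shapes if $q>5/2$. For $q<5/2$ the energy may be unbounded below. For $q=5/2$ we construct smooth data for which the design problem is solvable, but penalization leads to a strictly smaller value and only to non-optimal shapes. The problem that it solves instead is found explicitly. For these data, a penalty energy of power $r>1$ gives the correct limit if and only if $r\ge5$.

## 1. INTRODUCTION

Haslinger, Neittaanmäki and Tiihonen [7] proved that optimal shapes of a unilaterally supported elastic body can be approximated by replacing the state inequality with a penalized equation. Their penalty energy is cubic, and their admissible boundaries satisfy $\|\alpha'\|_{L^\infty}\le C_1$. The weaker restriction $\|\alpha'\|_{L^q}\le C_1$, $q>1$, still gives a convex and uniformly compact set of designs. We determine how far $q$ can be lowered when the tractions are bounded.

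The method remains correct for $q>5/2$, and below $5/2$ the optimal value may be $-\infty$ (Chapter 4). Our main concern is $q=5/2$. There the optimal value is finite and the penalized energy converges for every fixed shape, but *optimization and passage to the limit need not commute*. For a model body with Young's modulus $E$ and a lateral pressure $p$, we show in Chapter 5 that penalization minimizes, in the limit,

$$\mathscr E(\alpha)-\frac{6p^2}{5E}\Big(C_1^{5/2}-\int|\alpha'|^{5/2}dx_1\Big)^2$$

instead of the energy $\mathscr E(\alpha)$. Chapter 6 gives smooth data for which both functionals have minimizers, but no common one. Finite elements inherit the failure when the penalty parameter decreases slowly (Chapter 7).

The cause is a tooth of height $\ell$ and width $\ell^{5/3}$ at the end of the contact boundary. In the linear model it bends with an energy of order one and penetrates the foundation to a depth of order $\ell^{-1/3}$. A penalty of power $r$ charges only $\varepsilon^{-1}\ell^{(5-r)/3}$ for this. The main step is to prove that no tooth which respects the foundation is equally efficient.

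Penalized states are widely used in contact shape optimization, see [5, 6, 9]. The convergence theorems for optimal shapes known to us [6, 7] concern uniformly Lipschitz boundaries, and we know of no earlier example of the present kind. For elasticity and Korn's inequality on a fixed domain with cusps we refer to [1, 2, 10, 11]. We use the sharp inequality of Bliss [4], and we describe the loss of compactness by an atom of a limit measure, following Lions [8].

## 2. THE DESIGN PROBLEMS

Let $\Omega(\alpha)=\{0<x_1<b,\ \alpha(x_1)<x_2<\gamma\}$ and $\Omega_\gamma=(0,b)\times(0,\gamma)$. For $C_0<\gamma$ put

$$\mathscr U_q=\{\alpha\in W^{1,q}(0,b)\mid 0\le\alpha\le C_0,\ \alpha(0)=A,\ \alpha(b)=B,\ \|\alpha'\|_{L^q}\le C_1,\ \operatorname{meas}\Omega(\alpha)=C_2\}.$$

This set is assumed nonempty. Its elements satisfy

$$|\alpha(x)-\alpha(x')|\le C_1|x-x'|^{1/k},\qquad k=q/(q-1),\tag{2.1}$$

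and it is compact in $C^0([0,b])$. Except in Theorem 4.2, we take $5/2\le q<\infty$, so that $k\le5/3$.

The graph of $\alpha$ is the contact boundary $\Gamma_C(\alpha)$. The rest $\Gamma$ of the boundary consists of $\Gamma_D$, a nonempty finite union of open segments, and $\Gamma_F$. The stress $\tau(v)$ is related to the strain $e(v)$ by Hooke's law with bounded, symmetric, elliptic coefficients on $\Omega_\gamma$. For $F\in(L^2(\Omega_\gamma))^2$ and $P\in(L^\infty(\Gamma_F))^2$ set

$$J_\alpha(v)=\tfrac12a_\alpha(v,v)-\langle L,v\rangle_\alpha,$$

$$a_\alpha(v,v)=\int_{\Omega(\alpha)}\tau(v):e(v),\qquad \langle L,v\rangle_\alpha=\int_{\Omega(\alpha)}F\cdot v+\int_{\Gamma_F}P\cdot v .$$

Since $\Omega(\alpha)$ may have cusps, we use the energy space

$$V(\alpha)=\{v\in(L^2(\Omega(\alpha)))^2\mid e(v)\in L^2,\ v=0\text{ on }\Gamma_D\},\qquad\|v\|_\alpha=\|e(v)\|_{L^2(\Omega(\alpha))}.$$

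By Korn's inequality its elements are in $H^1$ on each Lipschitz subdomain. Hence they have traces on $\Gamma$, and $V(\alpha)$ is the usual space if $\alpha$ is Lipschitz. As $\partial_2v_2\in L^2$, the value $v_2(\alpha)$ on $\Gamma_C(\alpha)$ exists along almost every vertical line. For $1<r<\infty$ define

$$g(\alpha,v)=(v_2(\alpha)+\alpha)^-,\qquad K(\alpha)=\{v\in V(\alpha)\mid g(\alpha,v)=0\},\qquad \Pi_\varepsilon(\alpha,v)=\frac1{r\varepsilon}\int_0^bg(\alpha,v)^r dx_1,$$

where $s^-=\max(-s,0)$. Let $u(\alpha)$ minimize $J_\alpha$ on $K(\alpha)$, and let $u_\varepsilon(\alpha)$ minimize $J_\alpha+\Pi_\varepsilon(\alpha,\cdot)$ on $V(\alpha)$. The state equation of [7] is the case $r=3$, its penalty operator being taken with the sign that makes it monotone.

**Problem $(\mathbb P)$.** *Minimize $\mathscr E(\alpha)=J_\alpha(u(\alpha))$ over $\mathscr U_q$.*

**Problem $(\mathbb P_\varepsilon)$.** *Minimize $\mathscr E_\varepsilon(\alpha)=J_\alpha(u_\varepsilon(\alpha))$ over $\mathscr U_q$.*

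Denote the infima by $m$ and $m_\varepsilon$. Clearly

$$\mathscr E_\varepsilon(\alpha)+\Pi_\varepsilon(\alpha,u_\varepsilon(\alpha))\le\mathscr E(\alpha)\le0,\qquad m_\varepsilon\le m.\tag{2.2}$$

A *limit design* is a uniform limit of shapes $\alpha_n\in\mathscr U_q$ with $\mathscr E_{\varepsilon_n}(\alpha_n)-m_{\varepsilon_n}\to0$ for some $\varepsilon_n\to0$. This includes all limits of exact solutions of $(\mathbb P_{\varepsilon_n})$, without presupposing their existence. Penalization is *consistent* if $m_\varepsilon\to m$ and every limit design solves $(\mathbb P)$.

The negative results concern the following *model configuration*.

**(M1)** The material is homogeneous and isotropic. With plane moduli $E>0$, $|\nu|<1$,

$$\tau:e=\frac E{1-\nu^2}(e_{11}+\nu e_{22})^2+Ee_{22}^2+\frac{2E}{1+\nu}e_{12}^2.\tag{2.3}$$

**(M2)** $\Gamma_D$ is the upper side, $0<A=B<C_0$, $C_2=b(\gamma-A)$ and $0<C_1b^{1/k}\le\min(A,C_0-A)$. Thus the bounds $0\le\alpha\le C_0$ hold automatically.

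**(M3)** $P=P^\rho=(p\Psi((x_2-A)/\rho),0)$ on the left side and $P=0$ on the right side. Here $p>0$, $0<\rho\le C_0-A$, and $\Psi$ is a fixed smooth nonincreasing function, equal to $1$ near $0$ and to $0$ on $[1,\infty)$.

Below, $c$ and $C$ are positive constants independent of $\alpha$. The scalar product and norm of $L^2$ are written $(\cdot,\cdot)$ and $\|\cdot\|$.

## 3. SOLVABILITY OF THE STATE PROBLEMS

Fix $\gamma_1\in(C_0,\gamma)$ and a smooth function $\chi(x_2)$, equal to $1$ for $x_2\le\gamma_1$ and to $0$ near and above $\gamma$. By (2.1), all $\Omega(\alpha)$ contain a fixed Lipschitz domain $\Omega_0\supset(0,b)\times(C_0,\gamma)$ whose boundary contains a segment of $\Gamma_D$. (Attach a thin rectangle along one side if necessary.) Korn's inequality on $\Omega_0$ gives

$$\|v\|_{H^1(\Omega_0)}+\|\chi v\|_\alpha\le C\|v\|_\alpha .\tag{3.1}$$

Our estimates come from one family of stress fields. In coordinates $(x,y)$ let $T=\{y>0,\ 0<x<t(y)\}$, where $t$ is smooth and positive. Given $M(y)$ and $N(y)$, define an Airy function and its stress by

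$$U=-\Big(1-\frac xt\Big)^2\Big[\Big(1+\frac{2x}t\Big)M+xN\Big],\qquad S_{11}=U_{yy},\quad S_{12}=-U_{xy},\quad S_{22}=U_{xx}.\tag{3.2}$$

Then $\operatorname{div}S=0$. The traction vanishes on $x=t(y)$, where $\nabla U=0$, and equals $(M'',-N')$ on $x=0$. If $M,N\in H^2_{loc}$ vanish for small $y$, and $v$ is $H^1$ away from $y=0$ and vanishes for large $y$, it follows that

$$\int(M''v_1-N'v_2)(0,y)\,dy=\int_TS:e(v).\tag{3.3}$$

Moreover,

$$S_{22}=\frac{12M}{t^3}\Big(\frac t2-x\Big)+\frac{N(4t-6x)}{t^2},\qquad\int_0^tS_{22}\,dx=N,\qquad\int_0^txS_{22}\,dx=-M.\tag{3.4}$$

We need the following case of the inequality of Bliss [4]. If $\beta$ is nondecreasing and locally absolutely continuous on $[0,\infty)$, and $\beta(0)=0$, then

$$\int_0^\infty\beta^5x^{-4}dx\le\frac43\Big(\int_0^\infty(\beta')^{5/2}dx\Big)^2.\tag{3.5}$$

Equality holds for $\beta=x/(1+x)$.

From now on $x=x_1$, $y=x_2-A$ and $\mu_\alpha(x_0)=\int_0^{x_0}|\alpha'|^{5/2}dx$.

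**Lemma 3.1.** *Let $\alpha\in\mathscr U_q$ and $\frac12\le\vartheta<1$. There is a smooth nondecreasing function $t$ on $(0,\gamma-A)$ such that $T\subset\Omega(\alpha)$ and*

$$c_*y^k\le t(y)\le y,\qquad\int(y/t)^{3/2}dy\le C,\tag{3.6}$$

*with $c_*>0$ and $C$ independent of $\alpha$ and $\vartheta$, and such that the following holds.*

*Let $|P_1(y)|\le p$ and $P_1=0$ for $y>\rho$, where $\rho\le\gamma_1-A$. Put $M(y)=\int_0^y(y-s)P_1(s)\,ds$. Let $\sigma=12Mt^{-3}(t/2-x)$ in $T$ and $\sigma=0$ elsewhere. Then for $v\in V(\alpha)$ and $0<x_0\le b$,*

$$\Big|\int P_1v_1(0,y)\,dy-(\sigma,e_{22}(v))\Big|\le C(\vartheta)\,p\rho^{1/2}\|v\|_\alpha,\tag{3.7}$$

$$\|\sigma\|^2=12\int M^2t^{-3}dy\le p^2\Big(\frac{12}5\vartheta^{-8}\mu_\alpha(x_0)^2+C(x_0)\rho\Big).\tag{3.8}$$

*Proof.* Let $w(y)$ be the first $x$ with $\alpha(x)=A+y$, and $w(y)=b$ if there is none. This function is nondecreasing, and $w\ge cy^k$ by (2.1). Put $\beta(x)=\int_0^{\min(x,x_0)}|\alpha'|$. If $w(y)<x_0$ and $x>w(y)$, then $y\le\beta(x)$. Writing $w^{-3}=3\int_w^\infty x^{-4}dx$ and using Fubini's theorem and (3.5), we get

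$$\int_{\{w<x_0\}}y^4w^{-3}dy\le\frac35\int_0^\infty\beta^5x^{-4}dx\le\frac45\mu_\alpha(x_0)^2.\tag{3.9}$$

In the same way, Hardy's inequality gives $\int_{\{w<x_0\}}(y/w)^{3/2}dy\le\frac35\int_0^\infty(\beta/x)^{5/2}dx\le C$.

Put $t_0=\vartheta\min(w,y)$. Choose a smooth probability density $j$ supported in $(\vartheta,1)$ and define

$$\log t(y)=\int j(s)\log t_0(sy)\,ds.$$

Then $t$ is smooth and nondecreasing, and $t_0(\vartheta y)\le t(y)\le t_0(y)<w(y)$. This proves $T\subset\Omega(\alpha)$ and (3.6).

We have $|M|\le p\min(y^2/2,\rho y)$ and $t^{-3}\le\vartheta^{-3}w(\vartheta y)^{-3}+Cy^{-3}$. Where $w(\vartheta y)<x_0$, estimate the contribution of the first term by (3.9). In the remaining contributions use $M^2\le p^2\rho y^3$. This gives (3.8).

Let $\Lambda=1+|\log y|$. Since $|\log t_0|\le C\Lambda$, we have $|t^{(i)}|\le C(\vartheta)\Lambda^ity^{-i}$ for $i=1,2$. Also $|M^{(i)}|\le\bar Py^{2-i}$ for $i=0,1,2$, where $\bar P=|P_1|+y^{-1}\int_0^y|P_1|$. The field (3.2) with $N=0$ therefore satisfies $|S_{11}|+|S_{12}|\le C(\vartheta)\bar P\Lambda^2y/t$. As $k<2$, Hardy's inequality yields

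$$\|S_{11}\|^2+\|S_{12}\|^2\le C(\vartheta)\int\bar P^2\Lambda^4y^{2-k}dy\le C(\vartheta)p^2\rho .$$

Furthermore $S_{22}=\sigma$, and $|\sigma|\le Cp\rho$ where $\chi\ne1$. If $P_1$ vanishes near $0$, (3.7) now follows from (3.1) and (3.3) applied to $\chi v$. Taking $P_1=\operatorname{sgn}v_1$ on $(s,\rho)$ and letting $s\to0$ shows that $v_1(0,\cdot)\in L^1$. The general case follows by dominated convergence. □

Take $\vartheta=\frac12$ and estimate the vertical component by Lemma A (see Appendix). We obtain

$$\int_0^\rho|v(0,y)|\,dy\le\big(C\mu_\alpha(x_0)+C(x_0)\rho^{1/2}\big)\|v\|_\alpha,\tag{3.10}$$

and likewise at the right corner. With Lemma A and (3.1), this shows that $V(\alpha)$ is a Hilbert space, that $K(\alpha)$ is closed, and that $|\langle L,v\rangle_\alpha|\le C\|v\|_\alpha$. The penalty is convex and lower semicontinuous. Hence both states exist and are unique, $m$ and $m_\varepsilon$ are finite, and (2.2) gives

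$$\|u(\alpha)\|_\alpha+\|u_\varepsilon(\alpha)\|_\alpha\le C,\qquad\int_0^bg(\alpha,u_\varepsilon(\alpha))^rdx_1\le C\varepsilon.\tag{3.11}$$

For fixed $\alpha$, every weak limit of $u_\varepsilon(\alpha)$ as $\varepsilon\to0$ lies in $K(\alpha)$. Therefore $\mathscr E_\varepsilon(\alpha)\to\mathscr E(\alpha)$.

**Lemma 3.2.** (i) *The space $\mathscr D=\{v\in(C^\infty(\bar\Omega_\gamma))^2\mid v=0\text{ on }\Gamma_D\}$ is dense in $V(\alpha)$.*

(ii) *Let $\alpha_n\in\mathscr U_q$, $\alpha_n\to\alpha$ uniformly and $\|v_n\|_{\alpha_n}\le C$. Then for a subsequence and some $v\in V(\alpha)$:*

- *the zero extensions of $v_n$ and $e(v_n)$ converge weakly in $L^2(\Omega_\gamma)$ to those of $v$ and $e(v)$;*
- *the traces on $\Gamma$ converge in $L^2$ away from the lower corners;*
- *$v_{n2}(\alpha_n)\to v_2(\alpha)$ in $L^2(0,b)$.*

We denote this convergence by $v_n\rightharpoonup v$.

*Proof.* (i) Take a smooth $\zeta$ equal to $1$ near $\bar\Gamma_C(\alpha)$. Choose its support so thin that it misses the upper side and meets each lateral side only in its lowest segment of $\Gamma_D$ or $\Gamma_F$. The functions $(1-\zeta)v+(\zeta v)(x_1,x_2+s)$ vanish on $\Gamma_D$ and tend to $v$ in $V(\alpha)$ as $s\to0+$. Each is in $H^1$ on a Lipschitz domain containing $\Omega(\alpha)$, where the classical density theorem applies.

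(ii) The weak limits exist by Lemma A. Given a small $s>0$, choose a smooth $\hat\alpha$ with $\alpha<\hat\alpha<\alpha+s$. On $\Omega(\hat\alpha)$ the sequence converges weakly in $H^1$, so its traces converge in $L^2$. Integration along vertical lines gives $\|v_{n2}(\alpha_n)-v_{n2}(\hat\alpha)\|\le Cs^{1/2}$ for large $n$, and the same bound for $v$. Let $s\to0$. □

## 4. THE NON-CRITICAL EXPONENTS

**Theorem 4.1.** *Let $q>5/2$ and $1<r<2q$; in particular, $r=3$ is allowed. Then $(\mathbb P)$ and $(\mathbb P_\varepsilon)$ are solvable, and penalization is consistent.*

*Proof.* By Hölder's inequality, $\mu_\alpha(x_0)\to0$ as $x_0\to0$, uniformly on $\mathscr U_q$. Thus (3.10) shows that $v_n\rightharpoonup v$ implies $\langle L,v_n\rangle_{\alpha_n}\to\langle L,v\rangle_\alpha$, and hence $J_\alpha(v)\le\liminf J_{\alpha_n}(v_n)$. Together with Lemma 3.2, this proves that $(\mathbb P)$ is solvable.

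Fix $\varepsilon$, and let $\alpha_n\to\alpha$ be minimizing for $(\mathbb P_\varepsilon)$, with $u_\varepsilon(\alpha_n)\rightharpoonup v$. Comparing $u_\varepsilon(\alpha_n)$ with $z\in\mathscr D$ and using Fatou's lemma, we find

$$J_\alpha(v)+\Pi_\varepsilon(\alpha,v)\le J_\alpha(z)+\Pi_\varepsilon(\alpha,z).$$

By Lemma A the right side is continuous on $V(\alpha)$. Density gives $v=u_\varepsilon(\alpha)$, so $\alpha$ solves $(\mathbb P_\varepsilon)$.

Finally, let $\alpha=\lim\alpha_n$ be a limit design and $u_{\varepsilon_n}(\alpha_n)\rightharpoonup v$. Then $v\in K(\alpha)$ by (3.11), and

$$m\le\mathscr E(\alpha)\le J_\alpha(v)\le\liminf m_{\varepsilon_n}\le m.$$

Every sequence $\varepsilon_n\to0$ has a subsequence that produces a limit design. Hence $m_\varepsilon\to m$. □

**Theorem 4.2.** *Let $1<q<5/2$ and assume* (M1)–(M3). *Then $\mathscr E$ and $\mathscr E_\varepsilon$ are unbounded below on the Lipschitz elements of $\mathscr U_q$.*

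*Proof.* Choose a compactly supported Lipschitz function $\theta$ on $[0,\infty)$ with zero integral, $\|\theta'\|_{L^q}\le C_1$, and $\theta(X)=HX$ on $[0,1]$ for some $H>0$. Then $\alpha=A+\ell\theta(x/\ell^k)$ belongs to $\mathscr U_q$ for small $\ell$.

Let $\phi$ be smooth and nonincreasing, with $\phi(0)>0$ and $\phi=0$ on $[H/2,\infty)$. Put $z=(\phi(y/\ell),-x\ell^{-1}\phi'(y/\ell))$ for $x<\ell^k$, and $z=0$ in the rest of $\Omega(\alpha)$. All positive multiples of $z$ lie in $K(\alpha)$. We have $\|z\|_\alpha^2\le C\ell^{3k-3}$ and $\langle L,z\rangle_\alpha\ge c\ell-C\ell^{(k+1)/2}$. Hence $\mathscr E_\varepsilon(\alpha)\le\mathscr E(\alpha)\le-c\ell^{5-3k}$, which tends to $-\infty$ as $\ell\to0$. □

## 5. THE LIMIT OF $(\mathbb P_\varepsilon)$ FOR $q=5/2$

In Chapters 5–7 we assume (M1)–(M3) and write $\mathscr U=\mathscr U_{5/2}$. Put

$$\kappa=\frac6{5E},\qquad\delta(\alpha)=C_1^{5/2}-\int_0^b|\alpha'|^{5/2}dx,\qquad\mathscr R(\alpha)=\mathscr E(\alpha)-\kappa p^2\delta(\alpha)^2 .$$

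**Theorem 5.1.** *Let $1<r<5$. Then $\mathscr R$ attains its minimum on $\mathscr U$, $m_\varepsilon\to\min\mathscr R$, and every limit design minimizes $\mathscr R$.*

We prove two lemmas first. When $\rho$ varies it is shown as a superscript, and the superscript $0$ means $P=0$.

We say that $\alpha_n\to\alpha$ *with concentration* $\mu$ if the convergence is uniform and $|\alpha_n'|^{5/2}dx$ converges weakly to a measure on $[0,b]$ with mass $\mu$ at $0$. Every sequence in $\mathscr U$ has such a subsequence. By weak lower semicontinuity on the intervals $(x_0,b)$,

$$\mu=\lim_{x_0\to0}\limsup_{n}\mu_{\alpha_n}(x_0)\le\delta(\alpha).\tag{5.1}$$

**Lemma 5.2.** *Let $\alpha_n\to\alpha$ with concentration $\mu$, $v_n\rightharpoonup v$ and $\rho_n\to0$.*

(i) *We have*

$$\liminf J^{\rho_n}_{\alpha_n}(v_n)\ge J^0_\alpha(v)-\kappa p^2\mu^2.\tag{5.2}$$

*The same inequality holds with a fixed superscript $\rho$ on both sides.*

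(ii) *For each $\mu_1>0$ there is $\eta>0$, independent of $p$ and of the sequences, with the following property. If $\mu\ge\mu_1$ and $\|g(\alpha_n,v_n)\|_{L^5}\to0$, then $\eta p^2$ may be added to the right side of* (5.2).

*Proof.* Suppose that $s_n\rightharpoonup0$ in $L^2(\Omega_\gamma)$. Extend the strains by zero and write $e(v_n)=e(v)+D_n$, so that $D_n\rightharpoonup0$. By (2.3), $a_{\alpha_n}(v_n,v_n)\ge a_\alpha(v,v)+E\|D_{n,22}\|^2+o(1)$. Completing the square gives

$$\liminf\big[J^0_{\alpha_n}(v_n)-p(s_n,e_{22}(v_n))\big]\ge J^0_\alpha(v)-\frac{p^2}{2E}\limsup\|s_n\|^2.\tag{5.3}$$

(i) Fix $\vartheta$. Let $t$, $M$ and $\sigma_n$ be given by Lemma 3.1 for $\alpha_n$ and the normalized load $\Psi(y/\rho_n)$. Then

$$J^{\rho_n}_{\alpha_n}(v_n)=J^0_{\alpha_n}(v_n)-p(\sigma_n,e_{22}(v_n))+o(1),\qquad\limsup\|\sigma_n\|^2\le\tfrac{12}5\vartheta^{-8}\mu^2.\tag{5.4}$$

The functions $\sigma_n$ tend to zero uniformly away from $y=0$, so $\sigma_n\rightharpoonup0$. Apply (5.3) and let $\vartheta\to1$ to obtain (5.2).

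For fixed $\rho$ and $\rho'$, the load $P^\rho-P^{\rho'}$ vanishes near the corner. We can therefore choose $\rho_n\to0$ so slowly that $\int(P^\rho-P^{\rho_n})\cdot v_n\to\int P^\rho\cdot v$. The second assertion then follows from (5.2).

(ii) Pass to a subsequence realizing the lower limit, and fix $\vartheta$. The constants below may depend on $\mu_1$, but not on $n$, $\vartheta$ or $p$. It suffices to find, along a further subsequence, functions $s_n\rightharpoonup0$ such that

$$(\sigma_n-s_n,e_{22}(v_n))\le o(1),\qquad\limsup\|s_n\|^2\le\tfrac{12}5\vartheta^{-8}\mu^2-c.\tag{5.5}$$

Indeed, (5.3), (5.4) and $\vartheta\to1$ then give the assertion with $\eta=c/(2E)$.

If $\|\sigma_n\|\le\mu_1$ infinitely often, take $s_n=\sigma_n$. Otherwise, for large $n$,

$$\mu_1^2\le12\sup_y\Big[\Big(\frac M{y^2}\Big)^2\Big(\frac{y^{5/3}}t\Big)^{3/2}\Big]\int\Big(\frac yt\Big)^{3/2}dy .$$

The integral and both factors in the brackets are bounded, by (3.6) and $0\le M\le y^2/2$. Hence there is a level $\ell=\ell_n$ with $M(\ell)\ge c\ell^2$ and $t(\ell)\le C\ell^{5/3}$. Since $M\le\rho_ny$, we have $\ell\to0$.

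Put $d=\frac12c_*(\ell/2)^{5/3}$. The function $M/y^2=\int_0^1(1-s)\Psi(sy/\rho_n)\,ds$ is nonincreasing and $t$ is nondecreasing. Thus

$$M\ge c\ell^2,\qquad2d\le t\le C\ell^{5/3}\qquad\text{on }(\ell/2,\ell).\tag{5.6}$$

We now let the foundation exert a unit force on the interval $(0,d)$. Fix a smooth function $\Xi$ with $\Xi(s)=1$ for $s\le1$, $1\le\Xi(s)\le s^{5/3}$ for $1\le s\le2$, and $\Xi(s)=s^{5/3}$ for $s\ge2$. Put $\hat t(y)=d\,\Xi(y/\ell)$. By (3.6), $\hat t\le t$ at each level where $t\ge d$.

Let $Z$ be the field (3.2) with width $\hat t$, $N=1$ and $M=-d/2$. We use it on $\{x<\hat t(y)\}\cap\Omega(\alpha_n)$, including negative $y$, and extend it by zero. Below $y=\ell$ its only nonzero component is $Z_{22}=1/d$, and the graph of $\alpha_n$ over $(0,d)$ lies below this level. Integrate along vertical lines below $\ell$, and use Green's formula above $\ell$, where both lateral tractions vanish. The result is

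$$\int Z:e(\chi v_n)=-\frac1d\int_0^dv_{n2}(\alpha_n)\,dx\le C_0+d^{-1/5}\|g(\alpha_n,v_n)\|_{L^5}.\tag{5.7}$$

For $y>\ell$ the width $\hat t$ is comparable to $y^{5/3}$, and

$$|Z_{22}|\le C/\hat t,\qquad|Z_{11}|+|Z_{12}|\le C/y.$$

Hence $\|Z_{11}\|+\|Z_{12}\|\le C$, and $Z$ is bounded where $\chi\ne1$. Using (2.1) for the part below $\ell$, we also get

$$\|Z_{22}\|^2\le\frac{\ell+C_1d^{3/5}}d+C\int_\ell^\infty y^{-5/3}dy\le C\ell^{-2/3}.$$

Set $\zeta_n=\ell^{1/3}Z_{22}$. Then $\|\zeta_n\|\le C$, and $\zeta_n\rightharpoonup0$ for the same reason as $\sigma_n$. Since $\ell^{1/3}d^{-1/5}$ is constant, (5.7) implies $(\zeta_n,e_{22}(v_n))\le o(1)$.

It remains to estimate $(\sigma_n,\zeta_n)$. At a level where $t<d$, $Z_{22}$ is constant on $(0,t)$, so $\int\sigma_nZ_{22}\,dx=0$. At a level where $t\ge d$, (3.4) gives

$$\int\sigma_nZ_{22}\,dx=6M(t-d)t^{-3}\ge0.$$

Consequently, by (5.6),

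$$(\sigma_n,\zeta_n)\ge3\ell^{1/3}\int_{\ell/2}^\ell Mt^{-2}dy\ge c.$$

For a sufficiently small constant $\lambda>0$, the functions $s_n=\sigma_n-\lambda\zeta_n$ therefore satisfy (5.5). □

**Lemma 5.3.** *Let $1<r<5$, $\alpha\in\mathscr U$ and $\varepsilon,\eta>0$. There exist a Lipschitz function $\hat\alpha\in\mathscr U$ with $\delta(\hat\alpha)>0$ and $\hat v\in\mathscr D$ such that*

$$J_{\hat\alpha}(\hat v)+\Pi_\varepsilon(\hat\alpha,\hat v)<\mathscr R(\alpha)+\eta .$$

*Proof.* Approximate $u(\alpha)$ by $v\in\mathscr D$, using Lemma 3.2 and the $L^r$ trace estimate of Lemma A. Then approximate $\alpha$ in $W^{1,5/2}$ by a smooth $\alpha_0\in\mathscr U$ with $\alpha_0=A$ near $0$ and $\delta_0=\delta(\alpha_0)>0$. We can arrange that

$$J_{\alpha_0}(v)+\Pi_\varepsilon(\alpha_0,v)-\kappa p^2\delta_0^2<\mathscr R(\alpha)+\eta .$$

Choose $H,R>0$ with $H^{5/2}/4<\delta_0$, and put $\theta(X)=HX/(1+X)$ on $[0,R]$. Then $\int_0^R|\theta'|^{5/2}<H^{5/2}/4$. Extend $\theta$ to a compactly supported Lipschitz function with zero integral and $\int|\theta'|^{5/2}<\delta_0$. This is possible because a tail of length $D$ and slope $O(1/D)$ costs $O(D^{-3/2})$.

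In the variables $X=x/\ell^{5/3}$, $Y=y/\ell$, set $\alpha_\ell=\alpha_0+\ell\theta(X)$. For small $\ell$ we have $\alpha_\ell\in\mathscr U$ and $\delta(\alpha_\ell)>0$. The rescaled tooth has width $W(Y)=Y/(H-Y)$ for $0<Y<\theta(R)$.

Take $\omega\in C_0^\infty(0,\theta(R))$. Let $\phi''=\omega$ and $\psi'=W\omega/2$, with $\phi=\psi=0$ above the support of $\omega$. Define

$$z_1=\ell^{-1}\phi(Y)-\tfrac\nu2\ell^{1/3}\omega(Y)X(W(Y)-X),\qquad z_2=\ell^{-1/3}\big(\psi(Y)-X\phi'(Y)\big).$$

For some $R'<R$, this field vanishes in the part of $\Omega(\alpha_\ell)$ where $R'\le X\le R$. Cutting it off between $X=R'$ and $X=R$ gives $z\in\mathscr D$. Its support in $\Omega(\alpha_\ell)$ has area $O(\ell^{8/3})$, and there

$$e_{22}(z)=\ell^{-4/3}\omega\,(W/2-X),\qquad e_{11}(z)=-\nu e_{22}(z),\qquad e_{12}(z)=O(\ell^{-2/3}).$$

Thus $\|z\|_{L^2(\Omega(\alpha_\ell))}\to0$ and $a_{\alpha_\ell}(v,z)\to0$ as $\ell\to0$. By (2.3) and the identity $\int_0^\infty\phi\,dY=\frac12\int Y^2\omega\,dY$,

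$$J_{\alpha_\ell}(v+z)\to J_{\alpha_0}(v)+\int\Big(\frac E{24}W^3\omega^2-\frac p2Y^2\omega\Big)dY.\tag{5.8}$$

The penetration changes by $O(\ell^{-1/3})$ on an interval of length $O(\ell^{5/3})$. Hence

$$\Pi_\varepsilon(\alpha_\ell,v+z)=\Pi_\varepsilon(\alpha_0,v)+O(\varepsilon^{-1}\ell^{(5-r)/3}),$$

and the error tends to zero.

The integrand in (5.8) is least for $\omega=6pY^2/(EW^3)$. Cutting this function off shows that the infimum of the integral over $R$ and $\omega$ is

$$-\frac{3p^2}{2E}\int_0^HY(H-Y)^3dY=-\kappa p^2\big(H^{5/2}/4\big)^2.$$

Choose $H^{5/2}/4$ close to $\delta_0$, then $R$ and $\omega$, and finally a small $\ell$. □

*Proof of Theorem 5.1.* Lemma 5.3 gives $m_\varepsilon\le\inf\mathscr R$ for every $\varepsilon$. Let $\varepsilon_n\to0$ and $\mathscr E_{\varepsilon_n}(\alpha_n)-m_{\varepsilon_n}\to0$. For a subsequence, $\alpha_n\to\alpha$ with some concentration $\mu$, and $u_{\varepsilon_n}(\alpha_n)\rightharpoonup v$. By (3.11), $v\in K(\alpha)$. Lemma 5.2(i) and (5.1) yield

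$$\liminf m_{\varepsilon_n}\ge J_\alpha(v)-\kappa p^2\mu^2\ge\mathscr R(\alpha).$$

All the assertions follow. □

## 6. THE COUNTEREXAMPLE

**Theorem 6.1.** *Let $q=5/2$, and let $b,E,\nu$ and $0<A<C_0<\gamma$ be given. There exist a body force $F\in(C^\infty(\bar\Omega_\gamma))^2$ and constants $C_1,p,\rho$ in* (M2), (M3) *with the following properties.*

(i) *Problem $(\mathbb P)$ is solvable, and each solution satisfies $\delta(\alpha)=0$.*

(ii) *If $1<r<5$, then $\lim m_\varepsilon<m$. Each limit design satisfies $\delta(\alpha)>0$, so none of them solves $(\mathbb P)$.*

(iii) *If $r\ge5$, penalization is consistent.*

*Proof.* We choose $F$ so that leaving part of the slope bound unused costs energy. We then choose $p$ so that a penetrating tooth recovers this cost and an admissible tooth does not.

*Step 1: the choice of $F$.* Take $f\in C_0^\infty(0,b)$ with a simple zero, and put

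$$u^*=\chi(x_2)\big(f(x_1),-\nu(x_2-A)f'(x_1)\big),\qquad F=-\operatorname{div}\tau(u^*).$$

The traction of $u^*$ vanishes on the lateral sides and on $x_2=A$. Hence, for the constant shape $A$, $u^*$ minimizes $J^0_A$ on $V(A)$. Also $u^*\in K(\alpha)$ for $\alpha$ uniformly close to $A$.

If $\alpha_n\to A$ uniformly, Lemma 3.2 gives $\liminf\mathscr E^0(\alpha_n)\ge J^0_A(u^*)=\lim J^0_{\alpha_n}(u^*)$. The state inequality then implies

$$c\|u^0(\alpha_n)-u^*\|^2_{\alpha_n}\le J^0_{\alpha_n}(u^*)-\mathscr E^0(\alpha_n)\to0.\tag{6.1}$$

*Step 2: the choice of $C_1$.* We first work with the largest $C_1$ allowed by (M2). The function $G=\frac E2(f')^2-(F\cdot u^*)(\cdot,A)$ vanishes near $0$ and is positive at the simple zero of $f$. So there is $\varphi\in C_0^\infty(0,b)$ with $\int\varphi=0$ and $\int G\varphi=3$.

For small $s$, the map $\Phi_s=(x_1,x_2-s\varphi(x_1)\chi(x_2))$ takes $\Omega(\alpha+s\varphi)$ diffeomorphically onto $\Omega(\alpha)$. For $v\in K(\alpha)$ put

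$$v^s=(D\Phi_s)^T(v\circ\Phi_s)-(0,s\varphi\chi).$$

The strain of the first term is

$$(D\Phi_s)^T(e(v)\circ\Phi_s)D\Phi_s+\sum_i(v_i\circ\Phi_s)D^2\Phi_{s,i},$$

which involves only $v$ and $e(v)$. Further, $v^s=v$ near $\Gamma$, and $v_2^s(\alpha+s\varphi)=v_2(\alpha)-s\varphi$. Thus $v^s\in K(\alpha+s\varphi)$.

A change of variables and Lemma A give, uniformly for bounded $\|v\|_\alpha$,

$$J^\rho_{\alpha+s\varphi}(v^s)-J^\rho_\alpha(v)=sQ(\alpha,v)+O(s^2).$$

This difference does not depend on $p$ or $\rho$. Here $Q$ is the integral over $\Omega(\alpha)$ of a fixed polynomial of degree two in $(v,e(v))$ with smooth coefficients. Since $u^*$ is smooth and stationary for $J_A^0$, only the motion of the boundary contributes at $(A,u^*)$. Hence $Q(A,u^*)=-\int G\varphi=-3$.

Consequently there are $\eta_0,s_0>0$ such that the difference is at most $-s$ whenever $0\le s\le s_0$, $\|\alpha-A\|_{L^\infty}\le\eta_0$ and $\|v-u^*\|_\alpha\le\eta_0$.

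By (6.1) we can now fix $C_1$ so small that all $\alpha\in\mathscr U$ satisfy $\|\alpha-A\|_{L^\infty}\le\eta_0$ and $\|u^0(\alpha)-u^*\|_\alpha\le\eta_0/2$. Since $C_1-\|\alpha'\|_{L^{5/2}}\ge c\,\delta(\alpha)$, there is $c_0>0$ such that $s=c_0\delta(\alpha)$ always satisfies $s\le s_0$ and $\alpha+s\varphi\in\mathscr U$. We conclude that

$$\mathscr E^\rho(\alpha)\ge m^\rho+c_0\delta(\alpha)\qquad\text{whenever }\|u^\rho(\alpha)-u^0(\alpha)\|_\alpha\le\eta_0/2.\tag{6.2}$$

For $\rho=0$ this holds on all of $\mathscr U$.

*Step 3: the choice of $p$.* Define $p_0\ge0$ by

$$\kappa p_0^2=\inf_{\delta(\alpha)>0}\frac{\mathscr E^0(\alpha)-m^0}{\delta(\alpha)^2}.$$

It is finite, and it is positive by (6.2). Put $\mu_1=c_0/(4\kappa p_0^2)$ and take $\eta$ from Lemma 5.2(ii). Fix $p$ with

$$p_0^2<p^2\le2p_0^2,\qquad\kappa(p^2-p_0^2)C_1^5<\eta p_0^2 .$$

Suppose that $\rho_n\to0$, $\alpha_n\to\alpha$ with concentration $\mu$, $v_n\rightharpoonup v$ and $\|g(\alpha_n,v_n)\|_{L^5}\to0$. We claim that

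$$\liminf J^{\rho_n}_{\alpha_n}(v_n)\ge m^0,\quad\text{with strict inequality if }\mu>0.\tag{6.3}$$

Indeed, $v\in K(\alpha)$ and $\mu\le\delta(\alpha)\le C_1^{5/2}$. If $\mu\le\mu_1$, Lemma 5.2(i) and (6.2) give the lower bound

$$m^0+c_0\mu-\kappa p^2\mu^2\ge m^0+c_0\mu/2.$$

If $\mu\ge\mu_1$, Lemma 5.2(ii) gives the lower bound

$$m^0+\kappa(p_0^2-p^2)\mu^2+\eta p^2>m^0.$$

This proves (6.3).

By (3.10), $\mathscr E^\rho(\alpha)\to\mathscr E^0(\alpha)$ as $\rho\to0$ for each fixed $\alpha$. Together with (6.3), this proves $m^\rho\to m^0$. Since $p>p_0$, some $\alpha$ satisfies $\mathscr E^0(\alpha)-\kappa p^2\delta(\alpha)^2<m^0$. Therefore

$$\min\mathscr R^\rho<m^\rho\qquad\text{for all sufficiently small }\rho>0.\tag{6.4}$$

*Step 4: the choice of $\rho$.* The state depends Lipschitz continuously on the load. By (3.10), with constants now depending on $p$,

$$\|u^\rho(\alpha)-u^0(\alpha)\|_\alpha\le C'\mu_\alpha(x_0)+C'(x_0)\rho^{1/2}.\tag{6.5}$$

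Choose $\mu_2\in(0,\mu_1]$ with $C'\mu_2\le\eta_0/4$. There is $x_0>0$ such that, for all $0<\rho\le x_0$, $\alpha\in\mathscr U$ and $v\in V(\alpha)$,

$$J^\rho_\alpha(v)\le m^\rho+\rho,\quad\|g(\alpha,v)\|_{L^5}\le\rho\quad\Longrightarrow\quad\mu_\alpha(x_0)\le\mu_2.\tag{6.6}$$

Otherwise, counterexamples with $x_0\to0$ would have bounded energy norms and a subsequence with concentration at least $\mu_2$. Since $m^\rho\to m^0$, this would contradict (6.3).

Fix $\rho\le x_0$ so small that (6.4) holds and $C'(x_0)\rho^{1/2}\le\eta_0/4$. All data are now chosen, independently of $r$, and we drop the superscript.

*Step 5: conclusion.* Consider any sequence of pairs with

$$\limsup J_{\alpha_n}(v_n)\le m,\qquad\|g(\alpha_n,v_n)\|_{L^5}\to0.\tag{6.7}$$

Pass to a subsequence such that $\alpha_n\to\alpha$ with concentration $\mu$ and $v_n\rightharpoonup v\in K(\alpha)$. By (6.6), $\mu\le\mu_2$ and $\mu_\alpha(x_0)\le\mu_2$. By (6.5), inequality (6.2) applies to $\alpha$. Lemma 5.2(i) and the bound $\kappa p^2\mu\le c_0/2$ give

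$$m\ge\liminf J_{\alpha_n}(v_n)\ge\mathscr E(\alpha)-\kappa p^2\mu^2\ge m+c_0\delta(\alpha)-\tfrac12c_0\mu\ge m+\tfrac12c_0\delta(\alpha).$$

Hence $\delta(\alpha)=\mu=0$, $\mathscr E(\alpha)=m$ and $J_{\alpha_n}(v_n)\to m$.

Minimizing sequences of $(\mathbb P)$, including constant ones, satisfy (6.7). This proves (i). If $r\ge5$, the sequences defining limit designs satisfy (6.7) by (2.2) and (3.11). This proves (iii).

If $r<5$, Theorem 5.1 and (6.4) give $\lim m_\varepsilon=\mathscr R(\alpha)<m\le\mathscr E(\alpha)$ for each limit design $\alpha$. Thus $\delta(\alpha)>0$, and (ii) follows from (i). □

**Remark 6.2.** The gap between the values does not depend on how the state is defined on domains with cusps. Restrict both problems to the Lipschitz elements of $\mathscr U$, whose states are the classical ones. The penalized infima remain at most $\min\mathscr R$ by Lemma 5.3, while the original infimum is at least $m$.

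## 7. CONSEQUENCE FOR FINITE ELEMENTS

Let $\mathscr U^h$ consist of the elements of $\mathscr U$ that are piecewise linear on the uniform partition with step $h=b/n$. Divide $(0,b)\times(0,1)$ into $n\times n$ equal rectangles, and each rectangle into two triangles. Move the nodes by

$$(x_1,s)\mapsto(x_1,(1-s)\alpha_h(x_1)+s\gamma).$$

This triangulates $\Omega(\alpha_h)$. The triangulations are uniformly regular along any family of designs with bounded slopes, though not over all of $\bigcup_h\mathscr U^h$.

Define $(\mathbb P_\varepsilon)_h$ by restricting the designs to $\mathscr U^h$ and the displacements to continuous piecewise linear functions. The discrete state depends continuously on the design, so this problem has a solution.

**Theorem 7.1.** *Take the data of Theorem 6.1 and $1<r<5$. There is a function $\varepsilon_0(h)\to0$ with the following property. If $\varepsilon(h)\to0$ and $\varepsilon(h)\ge\varepsilon_0(h)$, then the optimal values of $(\mathbb P_{\varepsilon(h)})_h$ tend to $\min\mathscr R<m$, and no uniform cluster point of their solutions solves $(\mathbb P)$.*

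*Proof.* Apply Lemma 5.3 to a minimizer of $\mathscr R$, with $\varepsilon=\eta=1/j$. Interpolating $\hat\alpha$ does not increase the $L^{5/2}$ norm of its slope. Restore the area by adding an $o(1)$ multiple of the interpolant of a fixed bump function. Since $\delta(\hat\alpha)>0$, the resulting designs lie in $\mathscr U^h$ for small $h$.

Their slopes are bounded, so the interpolation error of $\hat v$ tends to zero in $W^{1,\infty}$. Hence there is $h_j>0$ such that, for $h\le h_j$, some discrete pair satisfies $J+\Pi_{1/j}\le\min\mathscr R+2/j$.

Choose $h_j$ strictly decreasing to zero, and put $\varepsilon_0=1/j$ on $(h_{j+1},h_j]$. Since $\Pi_\varepsilon$ decreases as $\varepsilon$ increases, the upper limit of the discrete optimal values is at most $\min\mathscr R$.

The discrete states satisfy the bounds (3.11), by comparison with $v=0$. The proof of Theorem 5.1 therefore gives the matching lower bound and shows that each cluster point minimizes $\mathscr R$. By (6.4), such a shape has $\delta>0$. It does not solve $(\mathbb P)$, by Theorem 6.1(i). □

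## APPENDIX

The next lemma replaces the uniform Korn inequality of [7]. For a fixed domain, an $L^2$ estimate of this kind goes back to [11]. Integration over horns is classical [3].

**Lemma A.** *Let $5/2\le q<\infty$ and $1\le r<2q$. There is a constant $C$ such that, for all $\alpha\in\mathscr U_q$ and $v\in V(\alpha)$,*

$$\|v\|_{L^2(\Omega(\alpha))}+\|v_2\|_{L^2(\Gamma)}+\|v_2(\alpha)\|_{L^r(0,b)}\le C\|v\|_\alpha .$$

*Proof.* By (3.1) we may replace $v$ by $\chi v$, extended upwards by zero. We may also assume $r\ge2$. Let $f=|e(v)|$ in $\Omega(\alpha)$ and $f=0$ outside.

Take $t(y)=c_1y^k$, where $C_1c_1^{1/k}\le\frac12$ and $c_1\gamma^k\le b/2$. Place the tip of $T$ at a point $X\in\overline{\Omega(\alpha)}$, reflecting $T$ horizontally if $X_1>b/2$. By (2.1), a point of this horn at height $y<\gamma$ above $X$ lies above $\Gamma_C(\alpha)$, at a vertical distance between $y/2$ and $3y/2$.

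Let $\Theta$ increase smoothly from $0$ to $1$ on $[1,2]$ and be constant on either side. For $M(y)=\int_0^y\Theta(y'/s)\,dy'$ and $N=0$, the field (3.2) satisfies $|S|\le Cy/t^2$. For $M=0$ and $N=\Theta(y/s)$, it satisfies $|S|\le C/t$. Both bounds are uniform in $s>0$. Letting $s\to0$ in (3.3) gives

$$|v_1(X)|\le C\int_0^\gamma y^{1-k}f_y(X)\,dy,\qquad|v_2(X)|\le C\int_0^\gamma f_y(X)\,dy,\tag{A.1}$$

where $f_y(X)$ is the mean of $f(X+(x,y))$ over $|x|<t(y)$. These inequalities hold almost everywhere in $\Omega(\alpha)$ and on the lateral sides. The second also holds at $(x_1,\alpha(x_1))$ for almost every $x_1$.

We have $\|f_y\|_{L^2(\mathbb R^2)}\le\|f\|$, and the $L^2$ norm of $f_y$ on a vertical line is at most $Cy^{-k/2}\|f\|$. Since $k<2$, Minkowski's inequality proves the first two estimates.

For the third, put $\tilde f(x_1,s)=f(x_1,\alpha(x_1)+s)$. By (A.1) and the comparison of distances above,

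$$|v_2(\alpha)(x_1)|\le C\int_0^\gamma s^{-k}\int_{|x|<Cs^k}\tilde f(x_1+x,s)\,dx\,ds .$$

Young's convolution inequality gives

$$\|v_2(\alpha)\|_{L^r}\le C\int_0^\gamma s^{-k(1/2-1/r)}\|\tilde f(\cdot,s)\|_{L^2}\,ds.$$

The condition $r<2q$ is equivalent to $k(1-2/r)<1$. By the Cauchy–Schwarz inequality, the last integral is therefore at most $C\|f\|$. □
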